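# A counting proof of the valid inequalities for train re-routing and rescheduling in RECIFE-MILP

Claude

*Autonomous unpublished manuscript*

## Abstract

RECIFE-MILP re-routes and reschedules trains by solving a mixed-integer linear program. Pellegrini, Pesenti and Rodriguez proved the validity, for this program, of a family of inequalities that couple the route and precedence variables of two trains. We give a simpler proof of their theorem for the whole family, multisets of track-circuits included. Like the original, it takes running times to be positive and fixes by convention the precedence variables that the model leaves free. Each inequality is read as a lower bound on the size of a single set, and the bound follows from the pigeonhole principle. The same tools shorten the proof of the accompanying reformulation theorem. Under a transitivity hypothesis, they also show that the family, with the route-choice equations, describes the convex hull of the binary vectors obeying the underlying precedence rules.

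**Keywords:** railway traffic management; mixed-integer linear programming; valid inequalities; Hamming distance; König's theorem

## 1 Introduction

When a train reaches a busy junction late, it may claim track that the timetable has given to another train. The dispatcher can then change a route, or change the order in which the two trains pass. Making these choices so as to contain delays is known as the real-time Railway Traffic Management Problem.

Cacchiani et al. (2014) survey the models available for this problem. One of the microscopic ones underlies the RECIFE-MILP algorithm (Pellegrini et al., 2014, 2015). Its route and precedence variables are interdependent, and Pellegrini et al. (2017, 2019) express this interdependence through a family of valid inequalities, which they also use to eliminate variables. Related polytopes have been studied since. Bärmann et al. (2020) consider products of binary variables under multiple-choice constraints. Burlacu et al. (2024) give a complete description of the polytope in which two choices imply a third.

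The aim of this paper is a simpler proof of the validity theorem, Theorem 1 of Pellegrini et al. (2017). We refer to that report as PPR, and we know of no proof other than its authors'. Their argument is elementary and has four stages:

1. A lemma bounds the difference of two precedence variables.
2. A corollary returns to the cases of that lemma, and combines variables forced to zero, variables forced to one and pairs of remaining variables.
3. A second corollary turns the result into a bilinear inequality.
4. A linear inequality, designed by extending the approach of McCormick (1976), is compared with the bilinear one.

We replace these stages by one count. We regard an inequality as prescribing a precedence on each of its track-circuits, and we consider the set of prescriptions that a solution breaks. The hypothesis of the theorem supplies disjoint sets that all meet this set. No intermediate inequality or bilinear term is needed, and forced variables, pairs and repeated track-circuits are all counted alike. The model enters through one formula for the precedence variables, which we derive from the constraints.

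The inequalities, the notions of section and double partition, the four conditions of Section 3 with their physical meaning, and the evaluation at the chosen routes are due to PPR. Reading a signed sum of binary variables as a Hamming distance is classical (Balas and Jeroslow, 1972; Fischetti and Lodi, 2003). Our count is the easy direction of the theorem of König (1931).

Section 2 recalls the constraints we need, and Section 3 introduces the formula and the definitions. Section 4 proves the theorem. The next two sections are supplements on which that proof does not depend: Section 5 treats the reformulation theorem of PPR, and Section 6 proves a conditional converse. Section 7 concludes.

## 2 The RECIFE-MILP model

We fix two trains $t$ and $t'$, where $t$ has the smaller index, and use the following notation:

- $R_t$ and $TC_t$ are the sets of routes and track-circuits available to $t$;
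- $c\in r$ means that route $r$ contains track-circuit $c$;
- $p_{r,c}$ is the predecessor of $c$ along $r$;
- $ref_{r,c}$ is the track-circuit, not later than $c$ along $r$, whose occupation triggers the reservation of $c$;
- $rt>0$, $for\ge0$ and $rel\ge0$ are running, formation and release times, whose indices we omit;
- $M$ is a large constant.

The binary variable $x_{t,r}$ selects route $r$. For $c\in TC_t\cap TC_{t'}$, the binary variable $y_c=y_{t,t',c}$ equals 1 when $t$ has precedence on $c$. The continuous variables are non-negative. They are the occupation start $o_{t,r,c}$, the extra stay $l_{t,r,c}$, and the utilization start and end $sU_{t,c}$ and $eU_{t,c}$.

Each train satisfies

$$\sum_{r\in R_t}x_{t,r}=1, \tag{1}$$

$$o_{t,r,c}\le Mx_{t,r}, \tag{2}$$

$$o_{t,r,c}=o_{t,r,p_{r,c}}+l_{t,r,p_{r,c}}+rt\,x_{t,r}, \tag{3}$$

$$sU_{t,c}\le\sum_{r\in R_t:\,c\in r}\big(o_{t,r,ref_{r,c}}-for\,x_{t,r}\big), \tag{4}$$

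$$eU_{t,c}=\sum_{r\in R_t:\,c\in r}\big(o_{t,r,ref_{r,c}}+(for+rel)\,x_{t,r}+ul_{t,r,c}\big). \tag{5}$$

On the chosen route, $ul_{t,r,c}$ is the sum of the running times and extra stays from $ref_{r,c}$ to $c$ inclusive, plus non-negative terms for clearing $c$. On the other routes it vanishes. The model imposes most instances of (4) as equations, but we do not use this.

The two trains are coupled by

$$eU_{t,c}-M(1-y_c)\le sU_{t',c}, \tag{6}$$

$$eU_{t',c}-My_c\le sU_{t,c}. \tag{7}$$

The model omits (6) and (7) on certain extreme track-circuits when the trains share rolling stock. The objective and the other constraints play no role below.

## 3 Basics of route and precedence decisions

The constraints leave some precedence variables free, so a convention is needed.

**Assumption 1** *If $t$ does not use $c$, then $y_c=1$. If $t$ uses $c$ and (6)–(7) are omitted there, then $y_c$ keeps its intended meaning: it equals 1 exactly when $t'$ also uses $c$ and enters it after $t$.*

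The first sentence is Assumption 1 of PPR. The second is implicit there, since PPR read $y_c$ as an order of passage even where it occurs in no constraint. From now on, feasible solutions are understood to satisfy Assumption 1.

Consider a feasible solution in which the trains choose routes $r$ and $r'$. Put $o_c=o_{t,r,c}$ if $c\in r$, and $o_c=0$ otherwise. Define $o'_c$ likewise for $t'$. By (3), these times increase along the respective routes. By (2)–(5),

$$sU_{t,c}\le o_c<eU_{t,c}\ \text{ if }c\in r,\qquad sU_{t,c}=o_c=eU_{t,c}=0\ \text{ if }c\notin r,$$

and the same holds for $t'$. It follows that

$$y_c=0\quad\Longleftrightarrow\quad c\in r\ \text{ and }\ o'_c\le o_c. \tag{8}$$

Indeed, if $y_c=0$, then $c\in r$ by Assumption 1, and (7) gives $o'_c\le eU_{t',c}\le sU_{t,c}\le o_c$. If $y_c=1$ and $c\in r$, then (6) gives $o_c<eU_{t,c}\le sU_{t',c}\le o'_c$. Where (6)–(7) are omitted, (8) restates Assumption 1.

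We now give the definitions needed to state the theorem. For a pair $(r,r')\in R_t\times R_{t'}$, a track-circuit is *common* if it lies on both routes. Two common track-circuits are in the same *section* if their $y$-variables agree in every feasible solution using $r$ and $r'$.

Let $Q^+$ and $Q^-$ be finite sets or multisets of track-circuits of $TC_t\cap TC_{t'}$. All occurrences, in either of them, count as distinct elements. A *witness* for $(r,r')$ is a set of one of the following types, where $a\in Q^+$ and $b\in Q^-$:

1. $\{a\}$, with $a\in r$ and $a\notin r'$;
2. $\{b\}$, with $b\notin r$;
3. $\{a,b\}$, with $a$ and $b$ in the same section;
4. $\{a,b\}$, with $b$ before $a$ along $r$ and $a$ before $b$ along $r'$.

These types correspond to the four conditions of Lemma 1 of PPR, which we use only as a definition. Let $\gamma_{r,r'}$ be the largest number of pairwise disjoint witnesses.

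For an integer $k\ge0$, a *$k$-double partition* splits $R_t$ into $\Psi_t^0,\dots,\Psi_t^k$ and $R_{t'}$ into $\Psi_{t'}^0,\dots,\Psi_{t'}^k$, empty parts allowed, so that

$$\gamma_{r,r'}\ge l_1+l_2-k\qquad\text{for all }r\in\Psi_t^{l_1},\ r'\in\Psi_{t'}^{l_2}.$$

The track-circuits and pairs that PPR count in their $\gamma_{r,r'}$ are disjoint witnesses. Hence every $k$-double partition in their sense is one in ours.

## 4 Valid inequalities

**Theorem 1** (PPR, Theorem 1) *For all $Q^+$ and $Q^-$, all $k\ge0$ and every $k$-double partition, each feasible solution of the RECIFE-MILP model under Assumption 1 satisfies*

$$\sum_{a\in Q^+}y_a-\sum_{b\in Q^-}y_b\le|Q^+|-\Bigg(\sum_{l=0}^k l\sum_{r\in\Psi_t^l}x_{t,r}+\sum_{l=0}^k l\sum_{r'\in\Psi_{t'}^l}x_{t',r'}-k\Bigg). \tag{9}$$

**Proof.** Let the solution use $r\in\Psi_t^{l_1}$ and $r'\in\Psi_{t'}^{l_2}$, and put

$$D=\{a\in Q^+:y_a=0\}\cup\{b\in Q^-:y_b=1\}.$$

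Then (9) reads $|D|\ge l_1+l_2-k$. There are at least $l_1+l_2-k$ disjoint witnesses, so it suffices to show that every witness meets $D$.

A one-element witness lies in $D$ by (8), as $o'_a=0$ in type 1. For a witness $\{a,b\}$, suppose that $b\notin D$, that is, $y_b=0$. Then $y_a=0$, by definition in type 3, and by (8) and

$$o'_a\le o'_b\le o_b\le o_a$$

in type 4. Hence $a\in D$. □

The fact checked in the second paragraph is itself a special case of the theorem. To see this, let $Q^+\cup Q^-$ be one witness for $(r,r')$, and take $k=1$, $\Psi_t^1=\{r\}$ and $\Psi_{t'}^1=\{r'\}$. The proof thus adds only the pigeonhole principle to a case that every proof must cover.

**Example 1** *A single-track line has a passing loop with branches $u$ and $v$ between track-circuits $p$ and $q$. Train $t$ may use $r_1=(p,u,q)$ or $r_2=(p,v,q)$. Train $t'$ may use $r_3=(q,u,p)$ or $r_4=(q,v,p)$. Let $Q^+=\{q,u\}$ and $Q^-=\{p\}$. The set $\{q,p\}$ is a witness for every pair of routes, and $\{u\}$ is a further witness for $(r_1,r_4)$. Placing $r_1,r_4$ at level 2 and $r_2,r_3$ at level 1 therefore gives a 2-double partition. By (1), Inequality (9) becomes*

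$$y_q+y_u-y_p\le2-x_{t,r_1}-x_{t',r_4}.$$

## 5 Reduction of the binary variables

Formula (8) also shortens the proof of the second theorem of PPR. They call $\hat c$ a *representative* of $c$ if both track-circuits are common for some pair of routes, and they share a section for every such pair.

Let $X(c,d)$ be the sum of the $x_{t,r}$ over the routes that contain $c$ and avoid $d$. Thus $X(c,d)=0$ says that if $t$ uses $c$, it also uses $d$. Define $X'(c,d)$ likewise for $t'$. The reformulated constraints are

$$eU_{t,c}-M\big(1-y_{\hat c}+X(c,\hat c)+X'(\hat c,c)\big)\le sU_{t',c}, \tag{10}$$

$$eU_{t',c}-M\big(y_{\hat c}+X(\hat c,c)+X'(c,\hat c)\big)\le sU_{t,c}. \tag{11}$$

**Theorem 2** (PPR, Theorem 2) *Let $\hat c$ be a representative of $c$. Take a point with binary $x$ and $y$ that satisfies (1)–(5), as well as the coupling constraints and Assumption 1 at $\hat c$. Suppose that $M$ bounds its utilization times.*

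*If both chosen routes contain $c$ and $\hat c$, then (10)–(11) are (6)–(7) with $y_{\hat c}$ in place of $y_c$, and these two variables agree in every feasible solution using those routes. Otherwise, (10)–(11) hold automatically.*

**Proof.** In the first case all terms $X$ and $X'$ vanish, and $c$ and $\hat c$ share a section.

For the second claim, let $r$ and $r'$ be the chosen routes, and note that the derivation of (8) applies at $\hat c$. Either constraint can fail only if its $eU$ term is positive and the non-negative integer multiplying $M$ is zero.

For (10), this gives $c\in r$, then $\hat c\in r$, then $\hat c\in r'$ by (8) and $y_{\hat c}=1$, and finally $c\in r'$. For (11), it gives $c\in r'$ and hence $\hat c\in r'$, while $y_{\hat c}=0$ gives $\hat c\in r$ and hence $c\in r$. So a failure is possible only in the first case. □

## 6 Facets described by the valid inequalities

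PPR compute the facets for one instance with polymake and identify them as inequalities of type (9). The other direction of König's theorem gives a general statement of this kind. That theorem says that, in a finite bipartite graph, the largest number of disjoint edges equals the smallest number of vertices meeting all edges.

Fix $H\subseteq TC_t\cap TC_{t'}$. For a pair $(r,r')$ and common track-circuits $a,b\in H$, write $a\to b$ if they satisfy the condition of type 3 or 4. This relation is reflexive. Call a binary vector $(x_t,x_{t'},(y_c)_{c\in H})$ *admissible* if it selects one pair of routes $(r,r')$ and obeys the rules

$$y_c=0\ \text{ if }c\in r,\ c\notin r';\qquad y_c=1\ \text{ if }c\notin r;\qquad y_a\le y_b\ \text{ if }a\to b. \tag{12}$$

Let $P$ be the convex hull of the admissible vectors. By the proof of Theorem 1, $P$ contains the projection of every feasible solution. We do not claim that every admissible vector comes from a feasible solution.

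**Theorem 3** *If $\to$ is transitive for every pair of routes, then $P$ is described by Equations (1) for $t$ and $t'$ and by Inequalities (9), with $Q^+$ and $Q^-$ ranging over the multisets of elements of $H$.*

**Proof.** By (12), every witness meets $D$, so (9) is valid for $P$.

Conversely, the rational polytope $P$ is described by inequalities with integer coefficients. Take one of them. By repeating track-circuits according to their coefficients, write it as

$$\sum_{a\in Q^+}(1-y_a)+\sum_{b\in Q^-}y_b\ \ge\ \sum_{r\in R_t}\alpha_rx_{t,r}+\sum_{r'\in R_{t'}}\beta_{r'}x_{t',r'}-k. \tag{13}$$

By (1), we may add an integer $N$ to every $\alpha_r$ and $\beta_{r'}$, and $2N$ to $k$. For large $N$, all $\alpha_r$ and $\beta_{r'}$ then lie in $\{0,\dots,k\}$. So (13) is of type (9) as soon as $\alpha_r+\beta_{r'}-k\le\gamma_{r,r'}$ for every $(r,r')$. Its left-hand side equals $|D|$ at binary points. Hence it suffices to find an admissible vector with routes $r,r'$ and $|D|\le\gamma_{r,r'}$.

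The two-element witnesses are the edges of a bipartite graph on the occurrences of common track-circuits. The one-element witnesses lie outside this graph. König's theorem therefore gives a set $C$ of $\gamma_{r,r'}$ occurrences that meets every witness.

Off the common track-circuits, define $y$ by (12). For common $c$, put $y_c=1$ exactly when $a\to c$ for some $a\in Q^+\setminus C$. By transitivity, this vector is admissible.

It remains to see that $D\subseteq C$. An element of $D$ that is not common forms a witness by itself, and so lies in $C$. A common $a\in Q^+\setminus C$ has $y_a=1$ by reflexivity. A common $b\in Q^-\setminus C$ has $y_b=0$, since otherwise some witness $\{a,b\}$ would miss $C$. □

The passage from a minimum cover to a closed set is a form of the standard duality for closure problems (Picard, 1976).

**Example 2** *In the Pierrefitte-Gonesse instance of PPR (their Section 7), $H=\{a,b,c,d\}$. According to the data given there, only the route pairs $(4,9)$, $(5,8)$ and $(5,9)$ have more than two common track-circuits in $H$. For the first two pairs, these track-circuits lie in one section. For the third, they are $a$, $b$ and $c$, where $a$ and $b$ share a section, $a\to c$ and $b\to c$. The relation is thus always transitive, and Theorem 3 applies with no enumeration of facets.*

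## 7 Conclusions

We have proved the validity theorem of Pellegrini, Pesenti and Rodriguez from one formula for the precedence variables and one application of the pigeonhole principle. The formula also yields their reformulation theorem. When the precedence rules are transitive, the count is exact, and the inequalities describe the convex hull of the admissible vectors. Determining when this hull coincides with the convex hull of the projected feasible solutions is left for future work.
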